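# Optimal Consensus without a Common Minimizer: The Message Dimension of Time-Invariant Protocols on Directed Graphs with Unknown Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ agents that must agree on a minimizer of a sum of smooth convex functions on $R^m$, over a uniformly jointly strongly connected digraph. Each agent measures only a weighted sum of message differences, with unknown weights. Messages of dimension $m$ are known to suffice when the functions have a common minimizer. We drop this condition and consider all time-invariant Lipschitz controllers with compact convex state sets that converge from every initial state. Given a priori bounds on the costs and on a solution, the least message dimension lies between $\max\{m,(N-1)/3\}$ and $3(N+m)$. With dimension $o(N)$, a controller is asymptotically no better at averaging bits than a constant guess. Even if all weights are known to lie in $[1-\eta,1+\eta]$, an error below $\eta/16$ requires dimension at least of order $\eta^2N/\log N$. If the messages must converge to a common limit, the least dimension is exactly $Nm$.**

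***Index Terms*— Multi-agent systems, optimal consensus, directed graph, message dimension, lower bounds**

## I. INTRODUCTION

A basic task for a network of agents is to agree on a minimizer of $F=\sum_if_i$ when $f_i$ is known to agent $i$ alone. Shi, Johansson and Hong [1], [2] solved it by the rule

$$\dot x_i=\sum_j a_{ij}(x,t)(x_j-x_i)+\mathcal P_{\mathcal S_i}(x_i)-x_i,\tag{1}$$

where $\mathcal P_{\mathcal S_i}$ is the projector onto the convex set $\mathcal S_i=\arg\min f_i$. This rule needs no clock, no initialization and no knowledge of the weights, and it works on switching directed graphs. It assumes, however, that the sets $\mathcal S_i$ intersect.

Shi, Proutiere and Johansson [3] asked what can be achieved with a given amount of local information and computation. They proved that the intersection assumption is necessary for a class of controllers without internal state. Their result does not cover controllers that store and exchange additional variables.

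Many algorithms dispense with the assumption by giving up other features of (1). The method of [4] uses known out-degrees and diminishing steps. The flow of [5] and the self-healing methods of [6] use balanced weights. For row-stochastic weights, [7] treats fixed graphs and the recent work [8] treats time-varying graphs. Both start from prescribed initial values and send $N$ extra numbers in each message. On the negative side, [9] gives impossibility results for anonymous agents. We know of no earlier lower bound showing that the $N$ extra numbers are needed by agents that have identities.

Here we determine, up to a constant factor, how long the messages must be if the intersection assumption is removed and the features of (1) listed above are kept. For smooth convex costs with a priori bounds, and Lipschitz controllers with compact convex state sets, the answer is $\Theta(N+m)$. The lower bound in $N$ allows any finite amount of memory, holds on fixed star graphs, and applies to approximate solutions too. The upper bound comes from a new protocol that works on all networks admitted in [1]. Its messages may keep fluctuating, and this matters: if messages must converge, the answer becomes $\Theta(Nm)$.

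Measuring communication by dimension, and bounding it by splicing two solutions together, goes back to mechanism design [10] and distributed computation [11], [12]. We use splicing for the bounds involving $m$. The bounds on stars need a further argument, because a center that receives $d$ numbers may still verify that all incoming vectors lie in a particular subspace.

Section II sets up the model. Section III states the theorems and collects the topological tools. The lower bounds are proved in Section IV and the protocols are analyzed in Section V. Section VI concludes.

## II. PROBLEM FORMULATION

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The agents have to solve

$$\min_{z\in R^m}F(z)=\sum_{i=1}^Nf_i(z).\tag{2}$$

We write $\mathcal S_0=\arg\min F$, and $\mathcal B$ for the closed unit ball of $R^m$. The distance to a closed convex set $K$ is $|\cdot|_K$, and $[a]^+=\max\{a,0\}$.

**Assumption 1.** Each $f_i$ is convex, $\nabla f_i$ is 1-Lipschitz, $|\nabla f_i(0)|\le1$, and $\mathcal S_0\cap\mathcal B\ne\emptyset$.

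A problem with Lipschitz gradients can be rescaled to this form if bounds on the corresponding quantities are known. We say that agent $i$ has *datum* $\theta_i\in\mathcal B$ if $f_i(z)=\frac12|z-\theta_i|^2$. When all agents have data, the solution of (2) is their mean $\bar\theta$.

### A. Communication Network Model

A *network* is a piecewise constant digraph $\mathcal G(t)$ on $\mathcal V$ with measurable weights $a_{ij}(t)$. We put $a_{ij}(t)=0$ if there is no arc from $j$ to $i$ at time $t$.

**Assumption 2.** There are positive constants $\tau_D,T,a_*,a^*$ with the following properties. Switching times are at least $\tau_D$ apart. The union of the graphs over every interval $[t,t+T)$ is strongly connected. The weight of every arc lies in $[a_*,a^*]$.

As in [1], the constants depend on the network and are unknown to the agents. State-dependent weights are covered by evaluating them along the solution. A *star* is a constant network whose arcs are $(1,j)$ and $(j,1)$ for $j\ge2$, with $a_{j1}=1$ and $a_{1j}>0$.

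### B. Distributed Control Law

Agent $i$ has a state $\xi_i$, a message $y_i\in R^d$ with $d\ge1$, and an output $x_i\in R^m$:

$$\dot\xi_i=g_i(\xi_i,r_i),\quad y_i=h_i(\xi_i),\quad x_i=o_i(\xi_i),\quad r_i=\sum_ja_{ij}(t)(y_j-y_i).\tag{3}$$

*Definition 2.1:* A *protocol of dimension $d$* for a class of networks assigns to each agent a nonempty compact convex set $X_i$ in a Euclidean space, and locally Lipschitz maps $g_i,h_i,o_i$ that may depend on $f_i$. We require that:

(i) for all costs satisfying Assumption 1 and all networks in the class, (3) has a solution in $X=\prod_iX_i$ on $[0,\infty)$ from every initial state in $X$;

(ii) if agent $i$ has a datum, its maps are jointly continuous in the datum and their arguments.

Unless another class is named, the class consists of all networks satisfying Assumption 2.

*Definition 2.2:* A protocol achieves *global optimal consensus* if

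$$\lim_{t\to\infty}|x_i(t)|_{\mathcal S_0}=0,\qquad\lim_{t\to\infty}|x_i(t)-x_j(t)|=0,\qquad i,j\in\mathcal V,$$

for all costs satisfying Assumption 1, all networks in the class and all initial states in $X$.

*Remark 2.1:* Agents may know $N$ and their own index, and may use different controllers. No bound is placed on $\dim X_i$. If the sets $\mathcal S_i$ lie in $\mathcal B$, rule (1) has the form (3) with $X_i=\mathcal B$ and $d=m$.

## III. MAIN RESULTS

**Theorem 3.1:** The least dimension $d^*$ of a protocol achieving global optimal consensus satisfies

$$\max\Big\{m,\frac{N-1}3\Big\}\le d^*\le3(N+m).$$

The dependence on $N$ remains when only an approximate solution is wanted, and largely remains when the weights are nearly known. Fix a unit vector $\mathbf e\in R^m$.

**Theorem 3.2:** (i) For every protocol of dimension $d$ for the class of stars, there are a star, data in $\{0,\mathbf e\}$ and an equilibrium at which

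$$|x_1-\bar\theta|\ge\frac12-\frac{3d+1}{2N}.$$

(ii) Let $0<\eta<1$ and $d\le\eta^2N/(16000\ln(8N))$. For every protocol of dimension $d$ for the stars with weights in $[1-\eta,1+\eta]$, there are such a star, data in $\mathcal B$ and an equilibrium at which $|x_1-\bar\theta|\ge\eta/16$.

For comparison with (i), the constant output $\mathbf e/2$ has error at most $1/2$.

**Theorem 3.3:** Suppose that a protocol of dimension $d$ achieves global optimal consensus and that all messages converge along every solution. Then $d\ge Nm/2$. If the $N$ messages always have a common limit, then $d\ge Nm$. A protocol with all these properties exists for $d=Nm$.

We first give four lemmas for the lower bounds.

*Lemma 3.1:* Fix costs and a constant network in the class. If $\xi_i=\mathcal P_{X_i}(\xi_i+g_i(\xi_i,r_i))$ for all $i$, then $\xi$ is an equilibrium.

*Proof:* The vector $g_i(\xi_i,r_i)$ is normal to $X_i$ at $\xi_i$. The solution starting at $\xi$ stays in $X$, so $\langle g_i(\xi_i,r_i),\xi_i(t)-\xi_i\rangle\le0$. Divide by $t$ and let $t\downarrow0$. □

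The next lemma is a Borsuk–Ulam theorem for fixed points, proved by the usual parity argument. It does not require the fixed points to depend continuously on the parameter.

*Lemma 3.2:* Let $X\subset R^\nu$ be nonempty, compact and convex, and let $l\le k$. Let $\Phi:S^k\times X\to X$ and $\Psi:S^k\times X\times X\to R^l$ be continuous, with $\Psi(-\theta,\xi',\xi)=-\Psi(\theta,\xi,\xi')$. Then there are $\theta,\xi,\xi'$ such that

$$\Phi(\theta,\xi)=\xi,\qquad\Phi(-\theta,\xi')=\xi',\qquad\Psi(\theta,\xi,\xi')=0.$$

*Proof:* Pad $\Psi$ with zeros so that $l=k$, and extend both maps in $\xi,\xi'$ by composing with $\mathcal P_X$. On $S^k\times R^\nu\times R^\nu$ consider the two maps

$$\big(\xi-\Phi(\theta,\xi),\ \xi'-\Phi(-\theta,\xi'),\ \Psi\big)\qquad\text{and}\qquad\big(\xi,\ \xi',\ (\theta_1,\dots,\theta_k)\big).$$

Both are equivariant for the free involution $(\theta,\xi,\xi')\mapsto(-\theta,\xi',\xi)$ and the linear involution $(\alpha,\alpha',\beta)\mapsto(\alpha',\alpha,-\beta)$. They are therefore sections of one vector bundle of rank $k+2\nu$ over the quotient manifold, which has the same dimension.

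Since $\Phi$ is bounded, the zeros of the linear homotopy between them stay in a compact set. The second section has exactly one zero, and it is transversal. By homotopy invariance of the mod 2 intersection number [13], the first section has a zero. □

For a finite family $w=(w_j)_{j\in J}$ spanning a space $W$, and an integer $k\ge0$, define

$$Z(w,k)=\{t\in[0,1]^J:\ (w_j)_{t_j=1}\text{ spans }W,\ \ |\operatorname{supp}t|\le\dim W+k\}.$$

This set is a union of faces of the cube. The following is a cubical form of the known connectivity of matroid complexes [14].

*Lemma 3.3:* $Z(w,k)$ is nonempty and $(k-1)$-connected.

*Proof:* It contains the indicator vector of a basis, which settles $k=0$. Let $k\ge1$ and use induction on $|J|$, the empty case being a point. Fix $j\in J$. Let $w'$ be the family without $w_j$, and let $w''$ be the image of $w'$ in $W/Rw_j$.

If $w_j=0$, decreasing $t_j$ deformation retracts $Z(w,k)$ onto $Z(w',k)\times\{0\}$. If $w'$ does not span $W$, then $Z(w,k)=Z(w'',k)\times\{1\}$. In the remaining case,

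$$Z(w,k)=\big(Z(w',k)\times\{0\}\big)\cup\big(Z(w',k-1)\times[0,1]\big)\cup\big(Z(w'',k)\times\{1\}\big),$$

and $Z(w',k-1)\subset Z(w',k)\cap Z(w'',k)$. The parts $t_j\le\frac12$ and $t_j\ge\frac12$ deformation retract onto the two ends, so they are $(k-1)$-connected. Their intersection is nonempty and $(k-2)$-connected. By the van Kampen, Mayer–Vietoris and Hurewicz theorems, their union is $(k-1)$-connected. □

We now show that a spanning set with at most $2d$ elements can follow any $d$-parameter family of vectors continuously, with a uniform bound on the coefficients. The extension over skeleta follows the method of [15].

*Lemma 3.4:* For $n\ge d$ there is $C=C(n,d)$ with the following property. Let $P$ be a finite simplicial complex of dimension at most $d$. Let $v=(v_1,\dots,v_n):P\to R^{d\times n}$ be continuous and of rank $d$ everywhere. Then there is a continuous $t:P\to[0,1]^n$ such that, at each point of $P$:

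(a) at most $2d$ coordinates of $t$ are nonzero;

(b) there is a set $I$ on which $t=1$, such that each $v_j$ is a linear combination of $(v_l)_{l\in I}$ with coefficients in $[-C,C]$.

*Proof:* For a matrix $v$ of rank $d$ and a set $I$ of $d$ columns, put

$$\mu_I(v)=\frac{|\det v_I|}{\max_{I'}|\det v_{I'}|}.$$

This is a continuous function of the row space of $v$, which ranges over a compact Grassmannian. Let $Z_\rho(v)$ consist of those $t\in[0,1]^n$ that satisfy (a) and equal 1 on some $I$ with $\mu_I(v)\ge\rho$.

We claim that for each $\rho\in(0,1]$ there is $\psi(\rho)\in(0,\rho]$ such that every $v$ of rank $d$ admits a matrix $w$ of rank $d$ with

$$Z_\rho(v)\subset Z(w,d)\subset Z_{\psi(\rho)}(v).\tag{4}$$

Given $w$, let $2\rho_w$ be the minimum of $\rho$ and all positive $\mu_I(w)$. On the open set where $|\mu_I(v)-\mu_I(w)|<\rho_w$ for all $I$, we have

$$\mu_I(v)\ge\rho\ \Longrightarrow\ \mu_I(w)>0\ \Longrightarrow\ \mu_I(v)\ge\rho_w.$$

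Finitely many of these sets cover the Grassmannian. The least of their numbers $\rho_w$ serves as $\psi(\rho)$.

Put $\rho_0=1$ and $\rho_{k+1}=\frac12\psi(\rho_k/2)$. Subdivide $P$ until each $\mu_I(v(\cdot))$ varies by less than $\rho_d/2$ on each simplex. We construct $t$ on the $k$-skeleton so that $t(p)\in Z_{\rho_k}(v(p))$. At a vertex, take the indicator of a set with $\mu_I=1$.

Now take a simplex of dimension $k+1\le d$ and a point $p_0$ in it. On its boundary, $t$ has values in $Z_{\rho_k/2}(v(p_0))$. By (4) and Lemma 3.3, $t$ extends over the simplex with values in $Z_{2\rho_{k+1}}(v(p_0))$. This set lies in $Z_{\rho_{k+1}}(v(p))$ for every $p$ in the simplex, which completes the induction. Cramer's rule gives (b) with $C=1/\rho_d$. □

## IV. LOWER BOUNDS

For Theorem 3.2 we construct two equilibria in which the center has the same state but the optimal solutions are far apart.

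The center always has datum $0$. Let $J=\{2,\dots,N\}$, $n=N-1$ and $X_J=\prod_{j\in J}X_j$. Let $Y$ be a closed ball containing $h_1(X_1)$, and put

$$\Gamma_1(\xi_1,r)=\mathcal P_{X_1}\big(\xi_1+g_1(\xi_1,r)\big).$$

For a leaf $j$ with datum $s\mathbf e$, $s\in[-1,1]$, and a message $y\in Y$ of the center, put

$$v_j(y,s,\xi_j)=h_j(\xi_j)-y,\qquad\Gamma_j(y,s,\xi_j)=\mathcal P_{X_j}\big(\xi_j+g_j(\xi_j,-v_j)\big).$$

By Lemma 3.1, a state of a star is an equilibrium if

$$y=h_1(\xi_1),\qquad\Gamma_1\Big(\xi_1,\sum_ja_{1j}v_j\Big)=\xi_1,\qquad\Gamma_j(y,s_j,\xi_j)=\xi_j\quad(j\in J).\tag{5}$$

Regard $X_j$ as a subset of its affine hull, so that it has an interior point. Shrink $\Gamma_j$ slightly towards this point and apply the Weierstrass theorem. For any $\varepsilon>0$ we obtain polynomial maps $\tilde\Gamma_j,\tilde v_j$ that differ from $\Gamma_j,v_j$ by less than $\varepsilon$ on $Y\times[-1,1]\times X_j$, with $\tilde\Gamma_j$ mapping this set into the interior of $X_j$. Adding small constants to the polynomials preserves these properties. We use standard facts on the dimension and triangulation of semialgebraic sets [16].

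### A. Unknown Weights

*Proof of Theorem 3.2(i):* An equilibrium exists by Brouwer's theorem and Lemma 3.1. We may therefore assume $n>3d$, since otherwise the bound is not positive.

*Step 1: general position.* By Sard's theorem, after adding small constants to the $\tilde\Gamma_j$, the set

$$\mathcal M=\{(y,\xi):\ \tilde\Gamma_j(y,0,\xi_j)=\xi_j\text{ for all }j\in J\}$$

is an algebraic set of dimension at most $d$. The $d\times n$ matrices of rank below $d$ have codimension $n-d+1>d$. After adding a small generic constant matrix, $(\tilde v_j(y,0,\xi_j))_{j\in J}$ thus has rank $d$ on all of $\mathcal M$.

Intersect $\mathcal M$ with a closed ball containing $Y\times X_J$, triangulate it, and apply Lemma 3.4. By Tietze's theorem, the resulting map extends to a continuous $t(y,\xi)\in[0,1]^J$ defined everywhere.

*Step 2: a fixed point with two copies of each leaf.* For $(\xi_1,\xi^0,\xi^1)\in X_1\times X_J\times X_J$, set $y=h_1(\xi_1)$, $t=t(y,\xi^0)$ and $v_j^s=v_j(y,s,\xi_j^s)$ for $s=0,1$. Put

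$$\alpha_j=[2t_j-1]^+,\qquad\beta_j=[1-2t_j]^+,\qquad r=\sum_j(\alpha_jv_j^0+\beta_jv_j^1).\tag{6}$$

By Brouwer's theorem there is a solution of

$$\xi_1=\Gamma_1(\xi_1,r),\qquad\xi_j^0=\tilde\Gamma_j(y,0,\xi_j^0),\qquad\xi_j^1=\Gamma_j(y,1,\xi_j^1).\tag{7}$$

It satisfies $(y,\xi^0)\in\mathcal M$, so (a) and (b) hold there for the vectors $\tilde v_j(y,0,\xi^0_j)$.

Let $\varepsilon\to0$. Since $C$ does not depend on $\varepsilon$, there is a subsequence along which $I$ is constant and the states, the vectors $t$ and the coefficients in (b) converge. In the limit, (6) and (7) hold with $\Gamma_j$ in place of $\tilde\Gamma_j$. Moreover,

$$|\operatorname{supp}\beta|\ge n-2d,\qquad\alpha_l=1\ \ (l\in I),\qquad v_j^0\in\operatorname{span}\{v_l^0:l\in I\}\ \ (j\in J).$$

*Step 3: two realizations.* Take any $\beta'\ge0$ with $A:=\operatorname{supp}\beta'\subset\operatorname{supp}\beta$ and $\sum\beta_j'v_j^1=\sum\beta_jv_j^1$. Then $\alpha$ vanishes on $A$, so $A\cap I=\emptyset$. Give each leaf in $A$ the datum $\mathbf e$ and the state $\xi_j^1$. Give each other leaf the datum $0$ and the state $\xi_j^0$. Write

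$$\sum_{j\in J\setminus(A\cup I)}v_j^0=\sum_{l\in I}c_lv_l^0,$$

and define

$$a_{1j}=\begin{cases}\beta_j',&j\in A,\\1-\kappa c_j,&j\in I,\\\alpha_j+\kappa,&\text{otherwise.}\end{cases}$$

For small $\kappa>0$ all weights are positive, and the center receives exactly $r$. By (5) this is an equilibrium, for a problem with solution $|A|\mathbf e/N$.

The choice $\beta'=\beta$ gives $|A|\ge n-2d$. Carathéodory's theorem for cones gives a choice with $|A|\le d$. The two solutions are at least $(N-1-3d)/N$ apart, while $x_1=o_1(\xi_1)$ is the same. One of the two errors is at least half this distance. □

### B. Weights in a Known Interval

The preceding proof may use very small weights. To avoid them, we make two equilibria agree on the few influential leaves and mix the other leaves at random. The reweighting in Step 1 is a continuous variant of the leverage score reweighting of [17].

We use the following matrix Chernoff bound [18]. Let $Q$ be a sum of independent positive semidefinite matrices of size at most $d$ and norm at most $L$, with $\mathbb EQ\succeq\mu I$. Then $Q\succeq\frac\mu2I$ except with probability at most $d\exp(-\mu/(8L))$.

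*Proof of Theorem 3.2(ii):* Put

$$\tau=\frac{\eta^2}{2000\ln(8N)},\qquad k_0=2d+3\lfloor d/\tau\rfloor,\qquad k=2d+k_0+1.$$

The hypothesis reads $d\le\tau N/8$. Hence $k+1\le4d/\tau\le N/2$, and so $n-k\ge N/2$.

*Step 1: influential leaves.* Given vectors $v_j,v_j'\in R^d$, let $A_j=v_jv_j^T+v_j'v_j'^T$. Minimize over $\omega\in[0,\infty)^J$ the function

$$\ln\det M+\tau\sum_j(2\omega_j+w_j),\qquad\text{where }w_j=\exp(-\omega_j),\quad M=\varepsilon I+\sum_jw_jA_j.$$

By the Cauchy–Binet formula, the first term is the logarithm of a sum of exponentials of affine functions, hence convex. The whole function is strictly convex and coercive. Its minimizer $\omega(v,v')$ is therefore unique and continuous, and $\omega(v,v')=\omega(v',v)$.

At the minimizer, $\ell_j:=w_j\operatorname{tr}(M^{-1}A_j)\le\tau(2-w_j)$, with equality if $\omega_j>0$. Since $\sum\ell_j\le d$, we obtain

$$|\operatorname{supp}\omega|\le d/\tau,\qquad w_jA_j\preceq2\tau M\quad(j\in J).\tag{8}$$

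*Step 2: general position.* By Sard's theorem we may assume that, for every $H\subset J$, the algebraic set

$$\mathcal M_H=\{(y,(s_j,\xi_j)_{j\in H}):\ \tilde\Gamma_j(y,s_j,\xi_j)=\xi_j\text{ for all }j\in H\}$$

has dimension at most $d+|H|$. Let $\Sigma\subset(R^d)^J$ consist of the vectors with entries $\omega_j(\tilde v_j(p)-\tilde v_j(p'))$ on $H$ and zero elsewhere, where $|H|\le d/\tau$, $p,p'\in\mathcal M_H$ and $\omega\in R^H$. This set is semialgebraic of dimension at most $k_0$.

For each $u\neq0$, the linear maps $\Lambda:(R^d)^J\to R^{k_0+1}$ with $\Lambda u=0$ have codimension $k_0+1$. We can therefore fix a $\Lambda$ that has no zero on $\Sigma\setminus\{0\}$.

*Step 3: a pair of equilibria.* View $\theta\in S^k$ as a nonzero polynomial of degree at most $k$, and put

$$s_j(\theta)=\int_j^{j+1}\operatorname{sgn}\theta(z)\,dz.$$

The map $s$ is continuous and odd, and all but at most $k$ of its coordinates are $\pm1$.

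For $\xi,\xi'\in X$, let $y,y'$ be the messages of the center, and write $\tilde v_j=\tilde v_j(y,s_j,\xi_j)$ and $\tilde v_j'=\tilde v_j(y',-s_j,\xi_j')$. Apply Lemma 3.2 with

$$\Phi=\Big(\Gamma_1\big(\xi_1,\textstyle\sum_j\tilde v_j\big),\ \big(\tilde\Gamma_j(y,s_j,\xi_j)\big)_j\Big),$$

$$\Psi=\Big(y-y',\ \ \textstyle\sum_j(\tilde v_j-\tilde v_j'),\ \ \Lambda\big(\omega_j(\tilde v,\tilde v')(\tilde v_j-\tilde v_j')\big)_j\Big)\in R^k.$$

At the resulting point, the argument of $\Lambda$ lies in $\Sigma$ and so is zero. Thus $\tilde v_j=\tilde v_j'$ on $H=\operatorname{supp}\omega$.

Let $\varepsilon\to0$ along a subsequence on which $H$ is constant and $s,\xi,\xi',w$ converge. We obtain two solutions of (5) with unit weights, one for the data $s_j\mathbf e$ and one for $-s_j\mathbf e$. They have the same $y$ and the same $r=\sum v_j=\sum v_j'$. Furthermore,

$$\sum_js_j^2\ge N/2,\qquad v_j=v_j'\ \ (j\in H),\qquad w_j=1\ \ (j\notin H),$$

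and the matrix inequality in (8) holds with $M=\sum w_jA_j$.

*Step 4: random mixing.* Choose independent signs $\sigma_j$ with means $\eta s_j/4$. Give leaf $j$ its datum and state from the first solution if $\sigma_j=1$, and from the second otherwise. Its datum is then $\sigma_js_j\mathbf e$. Let $u_j\in\{v_j,v_j'\}$ be its vector.

Put $\alpha_j=1$ on $H$ and $\alpha_j=(1+\sigma_j\eta s_j/4)^{-1}$ off $H$. Then

$$|\alpha_j-1|\le\eta/3,\qquad\mathbb E[\alpha_ju_j]=\tfrac12(v_j+v_j').$$

Independently, split $J$ uniformly at random into $J_1$ and $J_2$. For $\chi=1,2$ define

$$M_\chi=\sum_{j\in J_\chi}w_ju_ju_j^T,\qquad\nu_\chi=\sum_{j\in J_\chi}\big(\alpha_ju_j-\tfrac12(v_j+v_j')\big).$$

Thus $\sum\alpha_ju_j=r+\nu_1+\nu_2$. Leaves in $H$ contribute nothing to $\nu_\chi$. The vectors $\nu_\chi$, and all $u_j$ with $w_j>0$, lie in the range of $M$. We work in that range, in coordinates with $M=I$. (If $M=0$, then $\nu_1=\nu_2=0$ and we take $c_j=0$ below.)

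Each sign takes each value with probability at least $3/8$, so $\mathbb EM_\chi\succeq\frac3{16}I$. The summands have norm at most $2\tau$. Hence $M_1,M_2\succeq\frac1{11}I$, except with probability at most $2d\exp(-3/(256\tau))<\frac14$. On this event, let each half correct the error of the other:

$$c_j=-w_ju_j^TM_\chi^{-1}\nu_{3-\chi}\quad(j\in J_\chi),\qquad\text{so that}\qquad\sum_j(\alpha_j+c_j)u_j=r.\tag{9}$$

To bound $c_j$, condition on the split and on the signs in the half $J_\chi$ containing $j$, and suppose $M_\chi\succeq\frac1{11}I$. Let $\Delta_l$ be the difference of the two possible values of $\alpha_lu_l$. It vanishes on $H$, and $\alpha_l\le4/3$, so $\sum_l\Delta_l\Delta_l^T\preceq4I$. Thus $c_j$ is a sum of independent centered variables whose squared ranges add up to at most

$$4\,|w_jM_\chi^{-1}u_j|^2\le4\cdot121\cdot2\tau<1000\tau.$$

By Hoeffding's inequality, $|c_j|>\eta/2$ has conditional probability at most $2\exp(-\eta^2/(2000\tau))=1/(4N)$. Summed over the leaves, this is below $\frac14$.

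Finally, $\sum\sigma_js_j$ has mean $\frac\eta4\sum s_j^2$ and variance at most $\sum s_j^2$. By Chebyshev's inequality it is at least $\frac\eta8\sum s_j^2\ge\eta N/16$, except with probability at most $128/(\eta^2N)<\frac14$.

Some outcome avoids all three exceptional events. For it, the weights $a_{1j}=\alpha_j+c_j$ lie in $[1-\eta,1+\eta]$. By (5) and (9) we have an equilibrium with center state $\xi_1$ and $\langle\bar\theta,\mathbf e\rangle\ge\eta/16$.

Repeating Step 4 with $-\eta s_j/4$ in place of $\eta s_j/4$ gives an equilibrium with the same $\xi_1$ and $\langle\bar\theta,\mathbf e\rangle\le-\eta/16$. One of the two has error at least $\eta/16$. □

### C. Splicing across a Cut

For $A\subset\mathcal V$ with $1\in A$ and $2\notin A$, let $\mathcal G_A$ be the following bidirectional tree with unit weights. Agent 1 is joined to the rest of $A$, agent 2 is joined to the rest of $\mathcal V\setminus A$, and agents 1 and 2 are joined.

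*Proposition 4.1:* Let a protocol of dimension $d$ achieve global optimal consensus. Then $d\ge m$. If its messages always converge, then $2d\ge Nm$. If they always converge to a common limit, then $d\ge Nm$.

*Proof:* Suppose there are two solutions on $\mathcal G_A$, for data $\theta=(\theta_i)$ and $-\theta$, with constant outputs $\bar\theta$ and $-\bar\theta$ and with the same constant messages $y_1,y_2$. Take the agents of $A$ from the first solution and the others from the second. Only $y_1$ and $y_2$ cross the cut, so this is a solution for the mixed data. Optimal consensus forces

$$\bar\theta=-\bar\theta=\frac1N\Big(\sum_{i\in A}\theta_i-\sum_{i\notin A}\theta_i\Big),$$

and therefore

$$\sum_{i\in A}\theta_i=\sum_{i\notin A}\theta_i=0.\tag{10}$$

Assume $d<m$. Take $A=\{1\}$, $(\theta_1,\theta_2)\in S^{2m-1}$, and all other data zero. Apply Lemma 3.2 to the map in Lemma 3.1, with $\Psi=(y_1-y_1',y_2-y_2')$. This gives two equilibria as above, and (10) yields the contradiction $\theta_1=\theta_2=0$.

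Next assume that messages converge and $2d<Nm$. Let the network run periodically through all graphs $\mathcal G_A$, holding each for a time $L$. Solutions are unique, so the period map is jointly continuous in $\theta\in S^{Nm-1}$ and the initial state. Lemma 3.2 gives periodic solutions for some $\theta$ and $-\theta$ with the same $y_1(0),y_2(0)$. A periodic function that converges is constant. Hence all messages are constant and the outputs equal $\pm\bar\theta$.

Let $L\to\infty$ along a subsequence on which $\theta$ and the states at the start of every phase converge. By continuous dependence we obtain, for one $\theta\in S^{Nm-1}$ and every $A$, two solutions as in the first paragraph. Applying (10) to $A=\{1\}$ and to $A=\{1,j\}$, $j\ge3$, gives $\theta=0$, a contradiction.

If the messages have a common limit, then $y_1=y_2$ on each periodic solution. It then suffices to take $\Psi=y_1-y_1'$, and the same contradiction follows from $d<Nm$. □

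## V. CONVERGENCE ANALYSIS

We now give two protocols and then prove Theorems 3.1 and 3.3. Write $\mathcal L_iv=\sum_ka_{ik}(t)(v_k-v_i)$, and let $\delta_{ij}$ be the Kronecker symbol.

With $T_0=T+2\tau_D$ and $a_0=a_*\tau_D$, Assumption 2 implies

$$0\le a_{ij}\le a^*,\qquad\int_t^{t+T_0}\sum_{i\notin I,\,j\in I}a_{ij}(s)\,ds\ge a_0\tag{11}$$

for every $t$ and every nonempty proper subset $I\subset\mathcal V$.

A *complete trajectory* is a solution in $X$ defined on all of $R$, for weights satisfying (11) on $R$. Both closed loops below are affine in the weights. Hence, by the Arzelà–Ascoli theorem and weak* compactness, the translates $\xi(t_n+\cdot)$ of a solution, with $t_n\to\infty$, have a subsequence converging locally uniformly to a complete trajectory. We call it a *limit*. Complete trajectories also have limits at $-\infty$. A continuous function of the state that is monotone along a solution is constant along each of its limits.

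*Lemma 5.1:* Let (11) hold on $R$, let $K\ge0$, and let $e_1,\dots,e_N$ be bounded locally Lipschitz real functions on $R$.

(i) If $e_i\ge0$ and $\dot e_i\ge\mathcal L_ie-Ke_i$ for all $i$, then $\min_ie_i(t+NT_0)\ge\rho\max_ie_i(t)$ for some $\rho>0$ independent of $t$.

(ii) Suppose $\dot e_i\le\mathcal L_ie-\kappa_i(t)e_i$ for all $i$, where $0\le\kappa_i\le K$ and $\kappa_l\ge1$ for one fixed $l$. Then all $e_i\le0$. If the differential inequalities are equalities, then $e\equiv0$.

*Proof:* (i) Let $K'=K+Na^*$ and $\tilde e_i(s)=\exp(K'(s-t))e_i(s)$. Then $\dot{\tilde e}_i\ge\sum_ja_{ij}\tilde e_j\ge0$. If $\tilde e_j\ge\mu$ on a nonempty proper subset $I$, then by (11) some further node has value at least $\mu a_0/N$ a time $T_0$ later. Repeat this $N-1$ times.

(ii) Suppose $\mu=\sup_{i,t}e_i(t)>0$. The functions $e_i'=\mu-e_i$ satisfy the hypothesis of (i). Also $\dot e_l'\ge\mu-K'e_l'$ on $R$, so $e_l'\ge\mu/K'$. Part (i) gives $\inf_{i,t}e_i'>0$, a contradiction. In the case of equality, apply this to $e$ and $-e$. □

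### A. A Protocol of Dimension $3(N+m)$

For $\zeta=(x,z)\in\mathcal B^2$ let

$$\varphi_j(\zeta)=f_j(z)-f_j(x)+\tfrac12|x|^2.$$

This function is convex because $\nabla f_j$ is 1-Lipschitz. Since $|\nabla f_j|\le2$ on $\mathcal B$, we have $|\varphi_j|\le5$ and $|\nabla\varphi_j|\le4$.

Agent $i$ stores and sends

$$c_i,b_i\in[0,1]^N,\qquad p_i\in2\mathcal B,\qquad\zeta_i=(x_i,z_i)\in\mathcal B^2,\qquad u_i\in[-9,9]^N,$$

and its output is $x_i$. Agent 1 also stores a point $\hat x\in\mathcal B$, a probability vector $q\in R^N$, and a matrix $\hat G\in\mathcal K$. Here $\mathcal K$ is the set of $m\times N$ matrices with columns in $2\mathcal B$, with the Frobenius norm. Agent 1 computes

$$\hat z=\mathcal P_{\mathcal B}\big(\hat x-\tfrac1N\hat G\mathbf 1\big),\qquad\hat\zeta=(\hat x,\hat z),\qquad\bar b=\tfrac1N\textstyle\sum_jb_{1j},$$

$$\lambda=\min_j\big(q_j+[\bar b-b_{1j}]^+\big),\qquad\gamma=\tfrac N2|\hat x|^2-\textstyle\sum_ju_{1j}-4N|\hat\zeta-\zeta_1|.$$

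The messages evolve by

$$\begin{aligned}
\dot c_i&=\mathcal L_ic+\delta_{i1}(q-c_1),\\
\dot b_{ij}&=\mathcal L_ib_{\cdot j}+\delta_{ij}c_{ii}-b_{ij},\\
\dot p_i&=\mathcal L_ip+c_{ii}\nabla f_i(x_i)-p_i,\\
\dot\zeta_i&=\mathcal L_i\zeta+\delta_{i1}(\hat\zeta-\zeta_1),\\
\dot u_{ij}&=\mathcal L_iu_{\cdot j}+\delta_{ij}\big(\varphi_i(\zeta_i)-u_{ii}\big)+\delta_{i1}|\hat\zeta-\zeta_1|(9-u_{1j}),
\end{aligned}\tag{12}$$

and the private variables by

$$\begin{aligned}
\dot q&=\lambda(\bar b\mathbf 1-b_1),\\
\dot{\hat G}&=\mathcal P_{\mathcal K}\big(\hat G+\tfrac1N(p_1-\hat Gb_1)b_1^T\big)-\hat G,\\
\dot{\hat x}&=[\gamma]^+(\hat z-\hat x).
\end{aligned}\tag{13}$$

As in [7], [8], a combination $p_i$ travels together with its coefficients $b_i$. The vector $q$ steers these coefficients so that agent 1 can identify the sum of the gradients. The numbers $u_{1j}$ let it move $\hat x$ only when a decrease of $F$ is certified. For this reason no gain has to be tuned to the network.

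*Proposition 5.1:* Equations (12)–(13) define a protocol of dimension $3(N+m)$ that achieves global optimal consensus.

*Proof:* The maps are locally Lipschitz and continuous in the data. The velocity of each variable other than $q$ is a nonnegative combination of vectors pointing to points of its own convex set. The sum of the $q_j$ is conserved. If $q_j=0$, then either $\bar b\ge b_{1j}$ or $\lambda=0$, so $\dot q_j\ge0$. Hence $X$ is positively invariant.

*Step 1: descent along complete trajectories.* Fix $j$ and let $e_i=\varphi_j(\zeta_i)-u_{ij}$. Convexity gives

$$\frac d{dt}\varphi_j(\zeta_i)\le\sum_ka_{ik}\big(\varphi_j(\zeta_k)-\varphi_j(\zeta_i)\big)+4\delta_{i1}|\hat\zeta-\zeta_1|.$$

Since $9-u_{1j}\ge4+e_1$, it follows that

$$\dot e_i\le\mathcal L_ie-\big(\delta_{ij}+\delta_{i1}|\hat\zeta-\zeta_1|\big)e_i.$$

By Lemma 5.1(ii), $u_{1j}\ge\varphi_j(\zeta_1)\ge\varphi_j(\hat\zeta)-4|\hat\zeta-\zeta_1|$. Summing over $j$ gives $\gamma\le F(\hat x)-F(\hat z)$. By convexity of $F$,

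$$\frac d{dt}F(\hat x)\le[\gamma]^+\big(F(\hat z)-F(\hat x)\big)\le-([\gamma]^+)^2.\tag{14}$$

*Step 2: if $F(\hat x)$ is constant along a complete trajectory, then $x_i\equiv\hat x\in\mathcal S_0$.* By (14), $\gamma\le0$ and $\hat x$ is constant. Let $G\in\mathcal K$ have columns $\nabla f_j(\hat x)$. Lemma 5.1(ii), applied coordinatewise, gives first $x_i\equiv\hat x$ and then $p_i\equiv Gb_i$.

Put $E=\hat G-G$. The projector is nonexpansive and $|b_1|^2\le N$, so

$$\frac d{dt}|E|^2\le\big|E-\tfrac1NEb_1b_1^T\big|^2-|E|^2\le-\tfrac1N|Eb_1|^2.$$

Pass to a limit, which does not change $\hat x$. Then $|E|$ is constant, so $Eb_1\equiv0$, and by (13) $E$ is constant.

We claim that $E\mathbf 1=0$. Suppose not. We have

$$\frac d{dt}\langle E\mathbf 1,Eq\rangle=\lambda\bar b\,|E\mathbf 1|^2\ge0.$$

Along a further limit, therefore, $\lambda\bar b\equiv0$. As $b_1\ge0$, this makes $q$ constant, and Lemma 5.1(ii) gives $c_i\equiv q$. The same lemma gives $b_{1j}\equiv0$ whenever $q_j=0$. For an index with $q_j>0$, the functions $b_{ij}$ do not all vanish, so Lemma 5.1(i) gives a time at which $\bar b>0$. At that time every term in the minimum defining $\lambda$ is positive. This contradicts $\lambda\bar b\equiv0$ and proves the claim.

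Thus $\hat z=\mathcal P_{\mathcal B}(\hat x-\frac1N\nabla F(\hat x))$ is constant. Lemma 5.1(ii) gives $\zeta_i\equiv\hat\zeta$ and then $u_{ij}\equiv\varphi_j(\hat\zeta)$. Since $\nabla F$ is $N$-Lipschitz,

$$0\ge\gamma=F(\hat x)-F(\hat z)\ge\tfrac N2|\hat x-\hat z|^2.$$

Hence $\hat x=\hat z$, so $\hat x$ minimizes $F$ over $\mathcal B$. By Assumption 1, $\hat x\in\mathcal S_0$.

*Step 3: conclusion.* Take any complete trajectory. By (14), along a limit at $-\infty$ the function $F(\hat x)$ is constant and equals its supremum along the original trajectory. By Step 2 this supremum is $\min F$. So $F(\hat x)$ is constant along the original trajectory too, and Step 2 gives $x_i\equiv\hat x\in\mathcal S_0$.

Every accumulation point of a solution as $t\to\infty$ lies on a complete trajectory. Since $X$ is compact, both limits in Definition 2.2 follow. □

### B. A Protocol with Convergent Messages

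Let $U_i(z)=z-\nabla f_i(z)$. By cocoercivity of $\nabla f_i$, this map is nonexpansive. Agent $i$ stores and sends $w_{i1},\dots,w_{iN}\in3\mathcal B$, and uses

$$\dot w_{ij}=\mathcal L_iw_{\cdot j}+\delta_{ij}\big(U_i(x_i)-w_{ii}\big),\qquad x_i=\mathcal P_{\mathcal B}\Big(\frac1N\sum_jw_{ij}\Big).\tag{15}$$

Averaging stored gradient steps is the idea of [19], [20]. Here it is combined with the coupling in (1).

*Proposition 5.2:* Equation (15) defines a protocol of dimension $Nm$ that achieves global optimal consensus. Its messages converge to a common limit.

*Proof:* Invariance holds because $U_i(\mathcal B)\subset3\mathcal B$. Fix $x^*\in\mathcal S_0\cap\mathcal B$ and put $e_{ij}=|w_{ij}-U_j(x^*)|^2$. The mean of the points $U_j(x^*)$ is $x^*$, so

$$|U_i(x_i)-U_i(x^*)|^2\le|x_i-x^*|^2\le\frac1N\sum_le_{il}.$$

Consequently,

$$\dot e_{ij}\le\mathcal L_ie_{\cdot j}+\frac{\delta_{ij}}N\sum_l(e_{il}-e_{ii})-D_{ij},\tag{16}$$

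where $D_{ij}=\sum_ka_{ik}|w_{kj}-w_{ij}|^2+\delta_{ij}|U_i(x_i)-w_{ii}|^2$. In particular, $V=\max_{i,j}e_{ij}$ is nonincreasing.

The first two terms of (16) describe a network on the $N^2$ pairs $(i,j)$. It consists of $N$ copies of the given network, with a constant arc from every copy to every other. It therefore satisfies (11) with other constants.

Along a limit, $V$ is constant, and the minimum of the nonnegative functions $V-e_{ij}$ is zero at all times. Lemma 5.1(i) for the larger network gives $e_{ij}\equiv V$. Hence $D_{ij}=0$ almost everywhere, and the limit is a constant trajectory. By (11), $w_{ij}$ does not depend on $i$. So all outputs equal one point $x$, and $w_{ij}=U_j(x)$. It follows that $x=\mathcal P_{\mathcal B}(x-\frac1N\nabla F(x))$, and so $x\in\mathcal S_0\cap\mathcal B$.

Now take $x^*=x$. The corresponding $V$ is nonincreasing along the original solution and tends to zero along a sequence of times. Hence $w_{ij}(t)\to U_j(x)$ and $x_i(t)\to x$. □

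*Proof of Theorem 3.1:* Theorem 3.2(i) gives an equilibrium with a wrong output whenever $3d<N-1$. Proposition 4.1 gives $d^*\ge m$, and Proposition 5.1 gives the upper bound. □

*Proof of Theorem 3.3:* Combine Propositions 4.1 and 5.2. □

*Remark 5.1:* The equilibria in Theorem 3.2 may be unstable. The lower bounds therefore say nothing about protocols that are initialized, that converge only from almost every state, or that use a clock. Compactness and convexity of the state sets enter through the fixed point arguments. Theorem 3.2 also uses the fact that an agent measures only the sum $r_i$, and not each neighbor's message separately.

## VI. CONCLUSIONS

For smooth convex costs with a priori bounds, the intersection assumption of [1] can be removed while keeping time invariance, convergence from every state, and tolerance of unknown weights on switching digraphs. Among Lipschitz protocols with compact convex state sets, the message dimension required is $\Theta(N+m)$. It is $\Theta(Nm)$ if the messages must converge, and exactly $Nm$ if they must also agree. The sharp constants in the first two statements remain open, as does the need for the logarithm in Theorem 3.2(ii).
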